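\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\Risk}{\mathscr{R}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Minimax rates for non-smooth transport maps]{Minimax rates for non-smooth optimal transport maps from strongly log-concave measures on a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
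Ponnoprat and Imaizumi showed that a bi-Lipschitz $C^1$ optimal transport map on a Sobolev ellipsoid of order $b$ in $\ell^2$ can be estimated from $n$ unpaired samples at the squared $L^2$ rate $(\log n)^{-2b}$. We determine what remains of this result when the smoothness assumption is removed and the target is an arbitrary distribution on the ellipsoid. For a Gaussian source with independent coordinates and nonincreasing standard deviations $\sigma_i\asymp i^{-a}$, where $a>\max\{1/2,b-1/2\}$, the minimax rate is $(\log n)^{-2b(a+b)/(a+b+1/2)}$ up to constants. This is one case of matching bounds that also cover faster decay and a class of unknown strongly log-concave sources. No nonincreasing sequence $(\sigma_i)$ recovers the smooth rate: the best possible rate is $(\log\log n/\log n)^{2b}$, and the rate can be arbitrarily slow. Truncating the Gaussian coordinates changes the exponent. The lower bound uses random convex potentials in which a single bit is hidden from the sample but changes the map on a set of constant probability. The upper bound is attained by a linear program with no tuning parameter.
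\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $P$ and $Q$ be probability measures on $\ell^2$. The \textit{optimal transport map (OT map)} $T_{P\to Q}$ minimizes $\int\|T(x)-x\|^2\,dP(x)$ among maps with $T_\#P=Q$. We wish to estimate it from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, under the squared $L^2(P)$ loss. The problem arises in functional data analysis, where a curve is represented by its sequence of basis coefficients.

Ponnoprat and Imaizumi \cite{PI} began the minimax study of this problem. They obtain polynomial rates for $\gamma$-smooth maps, whose smoothness increases along the coordinates. They also treat the class $\mathcal T_{\eta,\beta}$ of $C^1$ maps $\nabla\varphi$ with $\eta I\preceq\nabla^2\varphi\preceq\beta I$ on the Sobolev ellipsoid
\[
\Theta:=\Big\{y\in[0,1]^\infty:\ \sum_{i\ge1}i^{2b}y_i^2<1\Big\},\qquad b>0 .
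\]
For this class, an early version of \cite{PI} states the lower bound $(\log n)^{-(2b+1)}$ and, under further conditions, the upper bound $(\log\log n/\log n)^{2b-1}$. The current version identifies the rate as $(\log n)^{-2b}$.

All of these results assume smoothness of the unknown map. Such an assumption is hard to check, and it fails for a source with connected support as soon as the target has two separated clusters. There is a reason to hope that the logarithmic rate does not need it. That rate corresponds to about $\log n$ effective coordinates, and in dimension $d\asymp\log n$ the smooth rate $n^{-2/d}$ and any non-smooth rate $n^{-c/d}$ have the same order. We therefore ask whether $(\log n)^{-2b}$ remains valid for every target on $\Theta$ when the source is very regular, for example Gaussian.

\subsection{Our result}
The answer is no, and we compute the loss. Let $\Risk$ be the minimax risk over all targets on $\Theta$.

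\begin{theorem}[Informal version of Corollary \ref{cor:rates}]
Let the source be $\bigotimes_iN(0,\sigma_i^2)$, where $\sigma_i\asymp i^{-a}$ is nonincreasing and $a>\max\{1/2,b-1/2\}$. Then
\[
\Risk\asymp(\log n)^{-2b(a+b)/(a+b+1/2)} .
\]
\end{theorem}

For instance, for Brownian motion in its Karhunen--Lo\`eve basis $(a=1)$ and $b=1$, the exponent is $8/5$ rather than $2$. For more general sequences $(\sigma_i)$, Theorems \ref{thm:lower} and \ref{thm:upper} show that the risk reaches the order $k^{-2b}$ when $\log n$ reaches the order of
\[
\sum_{i\ge1}\log_+\frac{\sigma_i\,i^{-b}}{\sigma_k\,k^{-b-1/2}} .
\]
Table \ref{tab:rates} lists some cases. There are three further consequences.
\begin{enumerate}
\item[(i)] No product source in the sense of Definition \ref{def:product} attains $(\log n)^{-2b}$. The smallest possible loss is a factor $(\log\log n)^{2b}$.
\item[(ii)] A smoother source helps only up to a point. The exponent increases to $2b$ as $a\to\infty$, but it equals $b$ for $\sigma_i=e^{-i}$, and faster decay makes the rate arbitrarily slow.
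\item[(iii)] The exponent is not determined by the covariance of the source. Gaussian and truncated Gaussian coordinates give different exponents.
\end{enumerate}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Study & Source & Scales $\sigma_i$ & Minimax rate\\ \hline\hline
\cite{PI}, class $\mathcal T_{\eta,\beta}$ & any on $\Theta$ & & $(\log n)^{-2b}$\\ \hline
This paper, & soft edge & $\asymp i^{-a}$, $a>b-1/2$ & $(\log n)^{-2b(a+b)/(a+b+1/2)}$\\
any target on $\Theta$ & soft edge & $\asymp i^{-a}$, $a\le b-1/2$ & $(\log n)^{-(a+b)+o(1)}$\\
 & soft edge & $e^{-(\log i)^2}$ & $(\log\log n/\log n)^{2b}$\\
 & soft edge & $e^{-i^q}$, $q>0$ & $(\log n)^{-2b/(1+q)}$\\
 & hard edge & $\asymp i^{-a}$, $a>b-1$ & $(\log n)^{-2b(a+b)/(a+b+1)}$\\
 & hard edge & $\asymp i^{-a}$, $a\le b-1$ & $(\log n)^{-(a+b)+o(1)}$
\end{tabular}
\medskip
\caption{Minimax rates, exact up to constants unless $o(1)$ appears. Always $a>1/2$. Soft edge sources include Gaussian products, and hard edge sources include truncated Gaussian products; see Examples \ref{ex:soft} and \ref{ex:hard}.}
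\label{tab:rates}
\end{table}

\subsection{Related work}\

\textbf{OT map estimation:}
In finite dimension, rates for smooth maps are obtained in \cite{HR,MBNW,DNP}. Discontinuous maps are treated in \cite{PDN} for finitely supported targets. For general compactly supported targets, Cazelles, Pauwels and Portales \cite{CPP} obtain the $L^1$ rate $n^{-1/(4d)}$ for $d>2$. Our estimator is essentially theirs, applied to a subsample of the target observations. In infinite dimension, besides \cite{PI}, the paper \cite{JCG} studies regular maps with paired data. Logarithmic rates for empirical measures on function spaces appear in \cite{Lei}, and \cite{Bal} derives lower bounds for maps from lower bounds for measures. We know of no earlier minimax rate for OT maps in infinite dimension without a regularity assumption on the map.

\textbf{Stability of OT maps:}
Delalande and M\'erigot \cite{DM} deduced stability of maps from stability of potentials through a reverse Poincar\'e inequality for convex functions. The sharp H\"older exponent $1/3$ in finite dimension was obtained in \cite{OAI,LM,Ruan,WW2}. The constant must grow with the dimension, even for a Gaussian source \cite{WW1}. In contrast, Letrouit and Manole \cite{LM} proved a dimension-free $L^2$ bound for potentials from strongly log-concave sources; see also \cite{Ruan}. Our upper bound rests on that bound and its proof.

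\textbf{Tools for the lower bound:}
Niles-Weed and Rigollet \cite{NR} used the difficulty of distinguishing a distribution from a random sparse version of it to obtain lower bounds for estimating Wasserstein distances. We create the sparsity with the Gumbel-max identity, in the spirit of \cite{LE}. Our use of distant near-maximizers is inspired by superconcentration and chaos \cite{Cha}.

\subsection{Notation}
We write $\|\cdot\|$ for the norm of $\ell^2$ or $\R^d$, $e_i$ for the coordinate vectors, and $\log_+t=\max\{\log t,0\}$. The set of Borel probability measures on $\ell^2$ concentrated on $\Theta$ is $\mP(\Theta)$, and $W_p$ is the $p$-Wasserstein distance. For a set $B$ of indices, $\nabla_B$, $\dv_B$ and $\Delta_B$ act on the coordinates in $B$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold up to constants, which in rates do not depend on $n$.

\section{Problem setting}

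\subsection{OT maps and the minimax risk}
A Borel subset of $\ell^2$ is \textit{Gaussian null} if every nondegenerate Gaussian measure vanishes on it. A measure is \textit{regular} if it vanishes on all Gaussian null sets. Let $P$ be regular with a finite second moment. We use two facts.
\begin{enumerate}
\item[(F1)] For $Q\in\mP(\Theta)$, the optimal coupling of $P$ and $Q$ is unique and is induced by a map $T_{P\to Q}$ \cite[Theorem 6.2.10]{AGS}.
\item[(F2)] If $\varphi$ is convex and Lipschitz, and $T(x)\in\partial\varphi(x)\cap\Theta$ for $P$-almost every $x$, then $T=T_{P\to T_\#P}$. This follows from Fenchel's inequality and (F1).
\end{enumerate}
For a set $\mP$ of such sources, the minimax risk is
\[
\Risk(\mP):=\inf_{\overline T}\ \sup_{P\in\mP,\ Q\in\mP(\Theta)}\E\int\|\overline T(x)-T_{P\to Q}(x)\|^2\,dP(x),
\]
where $\overline T(x)$ is a measurable function of $x$ and of the two samples. The case $\mP=\{P\}$ is that of a known source.

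\subsection{Classes of sources}
Throughout, $\sigma=(\sigma_i)$ is a positive nonincreasing sequence in $\ell^2$. The lower bounds concern the following sources.

\begin{definition}[Product source]\label{def:product}
Let $\pi$ be an even bounded density on $\R$ with finite variance. The product source $P_{\sigma,\pi}$ is the law of $(\sigma_iU_i)_{i\ge1}$, where the $U_i$ are independent with density $\pi$.
\end{definition}

Product sources are regular. Indeed, by \cite{Cso}, a Gaussian null set is a union of Borel sets $E_i$ such that $E_i$ is Lebesgue null on every line parallel to $e_i$, and Fubini's theorem applies. A known translation of the source does not affect the risk. If $\pi$ vanishes outside $[-1,1]$ and $\sum_ii^{2b}\sigma_i^2<1/4$, then the translate of $P_{\sigma,\pi}$ by $\sigma$ lies on $\Theta$. Thus our results include the setting of \cite{PI}, in which both measures lie on the ellipsoid.

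The upper bound is uniform over the following class, which does not require independence.

\begin{definition}[Strongly log-concave class]\label{def:class}
Let $\kappa\in\{1/2,1\}$ and $M\ge1$. The class $\mP_\kappa(\sigma,M)$ consists of the regular $P$ with a finite second moment such that, for $X\sim P$ and every $d$, the vector $(X_i/\sigma_i)_{i\le d}$ has a density $\rho_d$ with the following properties.
\begin{enumerate}
\item[(A1)] The function $e^{\|u\|^2/(2M)}\rho_d(u)$ is log-concave.
\item[(A2)] For every $B\subset\{1,\dots,d\}$ and every smooth $v:\R^d\to\R^B$ with bounded first derivatives and $\sup\|v\|\le1$, we have $\int(\dv_Bv)\,\rho_d\le M|B|^\kappa$.
\end{enumerate}
\end{definition}

Condition (A2) bounds the total variation of $\nabla_B\rho_d$. In the examples, $M$ is a sufficiently large constant, and $\pi$ is \textit{strongly log-concave} if $e^{cu^2}\pi(u)$ is log-concave for some $c>0$.

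\begin{example}[Soft edge]\label{ex:soft}
Let $\pi$ be even, strongly log-concave and absolutely continuous on $\R$, with $\int\pi'^2/\pi<\infty$. Examples are the Gaussian density and $\pi(u)\propto(1-u^2)_+^2$. Integration by parts and the Cauchy--Schwarz inequality give $P_{\sigma,\pi}\in\mP_{1/2}(\sigma,M)$.
\end{example}

\begin{example}[Hard edge]\label{ex:hard}
Let $\pi$ be even and strongly log-concave, zero outside $[-1,1]$ and bounded away from zero on $[-1,1]$. An example is the truncated Gaussian density. Since $\pi$ has total variation $2\sup\pi$, we have $P_{\sigma,\pi}\in\mP_1(\sigma,M)$.
\end{example}

\subsection{The entropy index}
We also write $\sigma$ for the map $y\mapsto(\sigma_iy_i)_i$. The set $\sigma\Theta$ lies in the ellipsoid with the strictly decreasing semi-axes $r_i:=\sigma_ii^{-b}$. Define
\[
\mE(\eps):=\sum_{i\ge1}\log_+(r_i/\eps),\qquad \Lambda_\kappa(k):=\mE\big(r_kk^{-\kappa}\big).
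\]
The function $\mE$ controls the metric entropy of $\sigma\Theta$, and $\Lambda_\kappa$ is nondecreasing. Since $\sum_i\log_+(x/i)\asymp x$ for $x\ge2$,
\begin{equation}\label{eq:poly}
\sigma_i\asymp i^{-a}\quad\Longrightarrow\quad\mE(\eps)\asymp\eps^{-1/(a+b)}\ \text{ as }\eps\to0 .
\end{equation}

\section{Fundamental limits: Lower bound of minimax risk}

\subsection{Statement}
The main lower bound holds for every product source, even when the source is known.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $b$ and $\pi$, such that for all $\sigma$, $n\ge2$ and $k\ge1$,
\[
81\log n\le\Lambda_{1/2}(k)\quad\Longrightarrow\quad\Risk(\{P_{\sigma,\pi}\})\ge c\,k^{-2b}.
\]
\end{theorem}

\begin{corollary}\label{cor:never}
Every product source satisfies $\Risk(\{P_{\sigma,\pi}\})\gtrsim(\log\log n/\log n)^{2b}$. Moreover, for every $\pi$ and every sequence $\delta_n\to0$, there is a $\sigma$ such that $\Risk(\{P_{\sigma,\pi}\})\ge\delta_n$ for all large $n$.
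\end{corollary}

The target itself can be estimated in $W_2^2$ at the rate $(\log n)^{-2b}$, by the covering argument in Lemma \ref{lem:target} with $r_i=i^{-b}$. Hence the map is strictly harder to estimate than the measure, and no reduction to measure estimation can give Theorem \ref{thm:lower}.

The same construction gives two more bounds under polynomial decay.

\begin{theorem}\label{thm:lower2}
Let $\sigma_i\asymp i^{-a}$ with $a>1/2$.
\begin{enumerate}
\item[(i)] If $\pi$ is bounded away from zero near $0$, then $\Risk(\{P_{\sigma,\pi}\})\gtrsim(\log n)^{-(a+b)}$.
\item[(ii)] If $\pi$ vanishes outside $[-1,1]$ and is bounded away from zero on $[-1,1]$, then $\Risk(\{P_{\sigma,\pi}\})\gtrsim(\log n)^{-2b(a+b)/(a+b+1)}$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}
The full proofs are in Appendix \ref{app:lower}.

\textbf{Strategy.}
We draw a random convex potential, so its gradient is an OT map by (F2). The potential is the maximum of two branches. A bit $\omega$ decides which of two distant sets $C_0,C_1$ is attached to which branch. The law of the sample is almost independent of $\omega$, but the value of the map at a typical point depends on it.

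\textbf{Construction.}
Fix a scale $\eps$, let $d=\#\{i:r_i>\eps\}$, and let $\theta\asymp\eps/\sqrt d$. We use three groups of coordinates.

The \textit{address} coordinates select one of many labels, so many that $n$ observations rarely share one when $\log n\ll\mE(\eps)$. The \textit{payload} coordinates produce a sign vector. In one branch this is the vector of signs of the input. In the other it is perturbed by a random table attached to the address. The sample cannot tell these apart, because both sign vectors are uniform and no table is seen twice. Nevertheless, the heights of the two branches differ by about $\theta$ times a sum of order $d$ independent terms, and this difference fluctuates at the scale $\theta\sqrt d\asymp\eps$.

The \textit{switch} coordinates carry $C_0$ and $C_1$. We take a binary linear code of length about $k$ and one of its cosets. They are at distance about $k^{-b}$, yet their support functions typically differ by only $r_k/\sqrt k$. When this is smaller than $\eps$, the payload decides the branch, and so $\omega$ decides whether the map lands in $C_0$ or in $C_1$.

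\textbf{Technical challenge.}
The choice of branch depends on the input, and could therefore bias the output. Even a bias of order $n^{-1/2}$ may be detectable, so the two hypotheses must be balanced almost exactly. We use independent Gumbel variables as intercepts. Given the input, the active piece then has an explicit Gibbs distribution, and the averaged law of one observation is exactly independent of $\omega$.

\section{Attainability: Upper bound of minimax risk}

\subsection{Construction of the estimator}
Let $N=\lfloor n^{1/4}\rfloor$. Let $y_1,\dots,y_{N'}$ be the distinct values among $Y_1,\dots,Y_N$, and let $q_1,\dots,q_{N'}$ be their relative frequencies. Choose measurably a solution $\hat w$ of the linear program
\begin{equation}\label{eq:lp}
\min_{w\in\R^{N'}}\ \frac1n\sum_{i=1}^n\max_j\{\langle X_i,y_j\rangle-w_j\}+\sum_jq_jw_j .
\end{equation}
This is the dual of a discrete transport problem, so a solution exists. Set $\hat T(x):=y_j$, where $j$ is the smallest maximizer of $\langle x,y_j\rangle-\hat w_j$. The estimator does not use $\sigma$, $b$, $\kappa$, $M$ or the coordinate system.

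\subsection{Statement}

\begin{theorem}\label{thm:upper}
The following hold uniformly over $P\in\mP_\kappa(\sigma,M)$ and $Q\in\mP(\Theta)$.
\begin{enumerate}
\item[(i)] Suppose that $\sigma_k\le M(j/k)^a\sigma_j$ for all $j\le k$, where $a>b-\kappa$. There is $C=C(a,b,\kappa,M)$ such that for all $n\ge2$ and $k\ge1$,
\[
\log n\ge C\Lambda_\kappa(k)\quad\Longrightarrow\quad\E\|\hat T-T_{P\to Q}\|_{L^2(P)}^2\le Ck^{-2b}.
\]
\item[(ii)] Suppose that $\sigma_i\asymp i^{-a}$ with $1/2<a\le b-\kappa$. Then, for every $\delta>0$,
\[
\E\|\hat T-T_{P\to Q}\|_{L^2(P)}^2\lesssim(\log n)^{-(a+b)+\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof outline}
The full proof is in Appendix \ref{app:upper}.

\textbf{Step I.}
By (F2), $\hat T$ is exactly the OT map from the true source $P$ to $\hat Q:=\hat T_\#P$. We therefore never perturb the source. The measures $\sigma_\#\hat Q$ and $\sigma_\#Q$ are within $O(\eps)$ in $W_p$ once $\log n\gtrsim\mE(\eps)$.

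\textbf{Step II.}
In the coordinates $u_i=x_i/\sigma_i$, the source is strongly log-concave and the targets become $\sigma_\#\hat Q$ and $\sigma_\#Q$. Dimension-free stability shows that the potentials are within $O(\eps)$ in $L^p(P)$.

\textbf{Step III.}
We pass from potentials to maps on each dyadic block $j/2<i\le j$ separately. The block contributes at most a constant times $j^{-2b}(\eps j^\kappa/r_j)^{p/(p+1)}$. For $\eps=r_kk^{-\kappa}$ and large $p$, the sum over $j\le k$ is of order $k^{-2b}$.

\subsection{Discussion on the rate of the minimax risk}

\begin{corollary}\label{cor:rates}
Let $\pi$ have a soft edge $(\kappa=1/2)$ or a hard edge $(\kappa=1)$, and let $M$ be large enough that $P_{\sigma,\pi}\in\mP_\kappa(\sigma,M)$. In each of the last six rows of Table \ref{tab:rates}, both $\Risk(\{P_{\sigma,\pi}\})$ and $\Risk(\mP_\kappa(\sigma,M))$ have the stated rate.
\end{corollary}

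In particular, not knowing the source does not change these rates. The first of the six exponents has the following interpretation. The sample resolves about $d=\log n$ coordinates of the target and leaves an uncertainty $r_d=d^{-a-b}$ in the potential. A change of size $k^{-a-b-1/2}$ in the potential can move the block of coordinates near $k$ by its whole diameter. The map is therefore determined only on the first $d^{(a+b)/(a+b+1/2)}$ coordinates, a vanishing fraction of those resolved for the measure.

\section{Conclusion}
The smoothness assumption behind the rate $(\log n)^{-2b}$ of \cite{PI} cannot be removed for any product source. For strongly log-concave product sources with soft or hard edges, we have determined the resulting loss in the cases of Table \ref{tab:rates}. Two questions remain. When $a\le b-\kappa$, we have found the exponent but not the exact order. For the uniform measure on a Hilbert cube, our lower bounds apply, but the upper bound does not, because (A1) fails.

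\appendix

\section{Proof of the lower bounds}\label{app:lower}

In this appendix $P=P_{\sigma,\pi}$, $X\sim P$, and $u_i=x_i/\sigma_i$.

\subsection{A general reduction}

\begin{definition}[Switch]
Let $C_0,C_1$ be finite nonempty sets of vectors supported on a finite set $I$ of indices divisible by $3$. Put $h_s(x):=\max_{y\in C_s}\langle x,y\rangle$ and $D:=h_0(X)-h_1(X)$. The pair $(C_0,C_1)$ is a \textit{switch} if the following hold.
\begin{enumerate}
\item[(S1)] There is a vector $t$ supported on $I$ with $t+(C_0\cup C_1)\subset\frac12\Theta$.
\item[(S2)] The law of $D$ is symmetric, and $\nabla h_s(X)$ is independent of $D$ for each $s\in\{0,1\}$.
\end{enumerate}
Its \textit{separation} is $\varrho:=\operatorname{dist}(C_0,C_1)$.
\end{definition}

\begin{proposition}\label{prop:switch}
There are $c_*>0$ and an integer $d_*\ge4$, depending only on $\pi$, such that for every switch, every $\eps\in(0,r_{d_*})$ and every $n$,
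\[
\Risk(\{P\})\ge\frac{\varrho^2}{4}\Big(\frac18\Pr(|D|\le c_*\eps)-2n(n+1)e^{-\mE(\eps)/9}\Big).
\]
\end{proposition}

\begin{proof}
Let $d:=\#\{i:r_i>\eps\}\ge d_*$. Let $A$ and $B$ be the sets of indices $i\le d$ congruent to $1$ and to $2$ modulo $3$, respectively. Then $A,B,I$ are disjoint and $|B|\ge d/4$.

\medskip\noindent\textit{Step 1: addresses.}
For an integer $L\ge1$ and $u\in\R$, let $K_L(\cdot\mid u)$ be the distribution on the integers $z\in[-L^2,L^2]$ proportional to $\exp(Luz-z^2/2)$. If $|u|\le L$, some such $z$ lies within $1/2$ of $Lu$, so $K_L(z\mid u)\le e^{1/8}e^{-(z-Lu)^2/2}$. For $|u|,|u'|\le L$ it follows that
\[
\sum_z\sqrt{K_L(z\mid u)K_L(z\mid u')}\le e^{1/8}e^{-L^2(u-u')^2/8}\sum_{z\in\mathbb Z}e^{-(z-L(u+u')/2)^2/2}\le4e^{-L^2(u-u')^2/8}.
\]
The left side is at most $1$ for all $u,u'$. Let $U,U'$ be independent with density $\pi$. Since $\pi$ is bounded and $\Pr(|U|>L)\le\E|U|/L$, the expectation of the left side at $(U,U')$ is at most $L_0/L$, for some $L_0=L_0(\pi)\ge1$.

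For $i\in A$ set $L_i:=\lceil L_0(r_i/\eps)^{1/3}\rceil\le2L_0(r_i/\eps)^{1/3}$. Define
\[
\mZ:=\prod_{i\in A}\{-L_i^2,\dots,L_i^2\},\qquad\alpha_z(x):=\sum_{i\in A}(L_iu_iz_i-z_i^2/2),\qquad K(z\mid x):=\prod_{i\in A}K_{L_i}(z_i\mid u_i).
\]
Since $(r_i)$ decreases, $\sum_{i\in A}\log(r_i/\eps)\ge\mE(\eps)/3$. Hence, for independent $X,X'\sim P$,
\begin{equation}\label{eq:bhat}
\E\sum_{z\in\mZ}\sqrt{K(z\mid X)K(z\mid X')}\le\prod_{i\in A}\frac{L_0}{L_i}\le e^{-\mE(\eps)/9}.
\end{equation}

\medskip\noindent\textit{Step 2: the random potential.}
Put
\[
\theta:=\frac{\eps}{32L_0^3\sqrt d},\qquad G(x):=\sum_{i\in B}\log\big(1+e^{-2|u_i|}\big),\qquad\Phi(t):=\frac1{1+e^{-t}} .
\]
By continuity there is $m\in\R$ with $\E\,\Phi(D/\theta+m-G(X))=1/2$. Let $\mV:=\{-1,1\}^B\cup\{*\}$. For $\omega\in\{0,1\}$ define the convex functions
\[
F^\omega_v(x):=h_\omega(x)+\theta\sum_{i\in B}v_iu_i\quad(v\ne*),\qquad F^\omega_*(x):=h_{1-\omega}(x)+\theta\sum_{i\in B}|u_i|+\theta m .
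\]
Let $t'_i:=i^{-b}/(4\sqrt d)$ for $i\in A\cup B$, and $t'_i:=0$ otherwise. Let $\xi=(\xi_{z,v})$ be an array of independent standard Gumbel variables, and set
\begin{equation}\label{eq:potential}
\varphi_{\omega,\xi}(x):=\langle t+t',x\rangle+\max_{(z,v)\in\mZ\times\mV}\big\{\theta\alpha_z(x)+F^\omega_v(x)+\theta\xi_{z,v}\big\}.
\end{equation}
This is a convex Lipschitz function of finitely many coordinates. Almost surely, the maximizer $(z,v)$ at $x=X$ is unique and the active piece is differentiable at $X$. Define
\[
(s,w):=(\omega,v)\ \text{ if }v\ne*,\qquad(s,w):=\big(1-\omega,(\operatorname{sign}u_i)_{i\in B}\big)\ \text{ if }v=* .
\]
Then $Y:=\nabla\varphi_{\omega,\xi}(X)$ vanishes outside $A\cup B\cup I$, and
\begin{equation}\label{eq:Y}
Y_i=t'_i+\frac{\theta L_iz_i}{\sigma_i}\ \ (i\in A),\qquad Y_i=t'_i+\frac{\theta w_i}{\sigma_i}\ \ (i\in B),\qquad Y_I=t+\nabla h_s(X).
\end{equation}
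For $i\in A\cup B$ we have $|Y_i-t'_i|\le8L_0^3\theta r_i/(\eps\sigma_i)=t'_i$. Thus $Y_i\ge0$ and $\sum_{i\in A\cup B}i^{2b}Y_i^2\le1/4$. With (S1) this gives $Y\in\Theta$. By (F2), for almost every $\xi$, the map $\nabla\varphi_{\omega,\xi}$ is the OT map from $P$ to a finitely supported target $Q_{\omega,\xi}\in\mP(\Theta)$. Our prior draws $\omega$ uniformly and $\xi$ independently.

\medskip\noindent\textit{Step 3: averaged over $\xi$, the law of $Y$ does not depend on $\omega$.}
The Gumbel-max identity states that the maximizer of $a_j+\xi_j$ equals $j$ with probability proportional to $e^{a_j}$. So, given $\omega$ and $X$, the labels $z$ and $v$ are independent, $z$ has law $K(\cdot\mid X)$, and $v$ has law proportional to $\exp(F_v^\omega(X)/\theta)$. Since $\sum_{v\ne*}e^{\sum_iv_iu_i}=e^{G+\sum_i|u_i|}$,
\begin{equation}\label{eq:branch}
\Pr(s=0\mid\omega,X)=
\begin{cases}
\Phi\big(D/\theta-(m-G(X))\big),&\omega=0,\\
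\Phi\big(D/\theta+(m-G(X))\big),&\omega=1.
\end{cases}
\end{equation}
The variable $D$ is symmetric and independent of $G(X)$, and $\Phi(-t)=1-\Phi(t)$. The choice of $m$ therefore gives $\Pr(s=0\mid\omega)=1/2$ for both values of $\omega$.

Fix $\omega$ and consider the three blocks in \eqref{eq:Y}. The conditional law of $z$ depends only on $X_A$, and that of $(w,Y_I)$ only on $X_{B\cup I}$. So $z$ is independent of $(w,Y_I)$, and its law does not involve $\omega$. Next, multiply $X_B$, and also $v$ when $v\ne*$, by a fixed sign vector. This preserves the joint law, fixes $Y_I$, and multiplies $w$ by that vector. So $w$ is uniform and independent of $Y_I$. Finally, \eqref{eq:branch} is a function of $(D,G(X))$, which by (S2) is independent of $\nabla h_j(X)$ for each $j$. So $Y_I-t$ is distributed as the equal mixture of $\nabla h_0(X)$ and $\nabla h_1(X)$. This proves the claim.

\medskip\noindent\textit{Step 4: decoupling the observations.}
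Let $X^0,\dots,X^n$ be independent with law $P$, and let $Y^i:=\nabla\varphi_{\omega,\xi}(X^i)$. The estimator $\overline T$ sees $Y^1,\dots,Y^n$ and an independent sample from $P$. Its Bayes risk is $\E\|\overline T(X^0)-Y^0\|^2$.

We compare this model with an \textit{ideal model}, in which each $Y^i$ is computed from its own independent Gumbel array $\xi^i$. Condition on $\omega$ and $X^0,\dots,X^n$. The sets
\[
\mZ_i:=\{z:K(z\mid X^i)>K(z\mid X^j)\text{ for all }j\ne i\}
\]
are disjoint. Let $\xi^i$ equal $\xi$ on $\mZ_i\times\mV$, and let its other entries be fresh Gumbel variables. The arrays $\xi^0,\dots,\xi^n$ are then independent, as required.

Consider the maximizers in \eqref{eq:potential} at $X^i$ for $\xi$ and for $\xi^i$. If both lie in $\mZ_i\times\mV$, they coincide. Each lies outside this set with probability
\[
K(\mZ\setminus\mZ_i\mid X^i)\le\sum_{j\ne i}\sum_z\sqrt{K(z\mid X^i)K(z\mid X^j)} .
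\]
By \eqref{eq:bhat}, the two models produce the same $(X^i,Y^i)_{i=0}^n$ except with probability at most $2n(n+1)e^{-\mE(\eps)/9}$.

\medskip\noindent\textit{Step 5: the error in the ideal model.}
The variable $G(X)$ is a sum of at least $d/4$ independent copies of a bounded nonconstant variable. By the Berry--Esseen theorem, there are $c_1>0$ and $d_*\ge4$, depending only on $\pi$, such that $\Pr(|G(X)-m|>c_1\sqrt d)\ge1/2$ for all $d\ge d_*$ and all real $m$. Set $c_*:=c_1/(32L_0^3)$. By independence,
\[
\Pr\big(|D|\le\theta|G(X)-m|\big)\ge\tfrac12\Pr(|D|\le c_*\eps).
\]
On the event on the left, one argument of $\Phi$ in \eqref{eq:branch} is nonnegative and the other is nonpositive. Averaging over $\omega$ gives $\Pr(s=0\mid X)\in[1/4,3/4]$ there.

In the ideal model, Step 3 shows that the data are independent of $(\omega,X^0,Y^0)$. The $I$-block of $\overline T(X^0)$ is at distance at least $\varrho/2$ from one of the sets $t+C_0$ and $t+C_1$. Therefore, in the ideal model,
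\[
\Pr\big(\|\overline T(X^0)-Y^0\|\ge\varrho/2\big)\ge\tfrac18\Pr(|D|\le c_*\eps).
\]
Step 4 and Markov's inequality finish the proof.
\end{proof}

\subsection{A switch from a linear code}

\begin{lemma}\label{lem:code}
For every integer $\ell\ge1$ there is a switch with $\varrho^2\ge(6\ell)^{-2b}/16$ and $\E|D|\le4\,\E|U_1|\,r_\ell/\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $I:=\{3i:\ell\le i<2\ell\}$, and regard $\{-1,1\}^I$ as a group under coordinatewise multiplication. We first recall the Gilbert--Varshamov argument. Let $\Gamma$ be maximal among the subgroups whose distinct elements differ in more than $\ell/4$ places. Every word is within Hamming distance $\ell/4$ of $\Gamma$, since otherwise it could be adjoined. Hoeffding's inequality gives $|\Gamma|\ge e^{\ell/8}$. So $|\Gamma|=2^J$ with $J\ge\ell/8$.

Choose subgroups $\{1\}=\Gamma_0\subset\dots\subset\Gamma_J=\Gamma$, each of index $2$ in the next. Put $E_j:=\E\max_{y\in\Gamma_j}\langle X,y\rangle$. Then $E_0=0$ and $E_J\le\ell\sigma_\ell\E|U_1|$. Hence some $j$ satisfies $E_{j+1}-E_j\le8\sigma_\ell\E|U_1|$. Define
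\[
\tau:=\tfrac14(6\ell)^{-b}\ell^{-1/2},\qquad C_0:=\tau\Gamma_j,\qquad C_1:=\tau(\Gamma_{j+1}\setminus\Gamma_j).
\]
Condition (S1) holds with $t=\tau\sum_{i\in I}e_i$. Also $\varrho^2\ge4\tau^2\cdot\ell/4=(6\ell)^{-2b}/16$.

Multiplying $X_I$ by an element of $\Gamma_{j+1}\setminus\Gamma_j$ preserves its law and exchanges $h_0$ and $h_1$. So $D$ is symmetric. Multiplying $X_I$ by $y\in\Gamma_j$ fixes $D$ and multiplies $\nabla h_s(X)$ by $y$. As $\Gamma_j$ acts transitively on $C_s$, the vector $\nabla h_s(X)$ is uniform on $C_s$ given $D$. This proves (S2). Finally, by symmetry,
\[
\E|D|=2\,\E(h_1(X)-h_0(X))_+=2\tau(E_{j+1}-E_j)\le16\tau\sigma_\ell\E|U_1|\le4\,\E|U_1|\,r_\ell/\sqrt\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Since $\Lambda_{1/2}$ is nondecreasing, we may replace $k$ by $\max\{k,d_*\}$ at the cost of a constant factor. Put $\eps:=r_k/\sqrt k<r_{d_*}$. Apply Lemma \ref{lem:code} with $\ell=\ell_0k$, where the integer $\ell_0=\ell_0(\pi)$ satisfies $4\,\E|U_1|/\sqrt{\ell_0}\le c_*/2$. Then $\E|D|\le c_*\eps/2$, so $\Pr(|D|\le c_*\eps)\ge1/2$. The hypothesis $\mE(\eps)\ge81\log n$ gives
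\[
2n(n+1)e^{-\mE(\eps)/9}\le3n^{-7}\le1/32 .
\]
Proposition \ref{prop:switch} now yields $\Risk(\{P\})\ge\varrho^2/128\ge(6\ell_0k)^{-2b}/2048$.\qed

\subsection{Proof of Theorem \ref{thm:lower2}}
By \eqref{eq:poly}, we can choose $\eps\asymp(\log n)^{-(a+b)}$ with $\mE(\eps)\ge81\log n$. The subtracted term in Proposition \ref{prop:switch} is then at most $3n^{-7}=o(\eps)$.

(i) Take $C_0=\{\tau e_3\}$, $C_1=\{-\tau e_3\}$ and $t=\tau e_3$, with $\tau=3^{-b}/5$. This is a switch with $\varrho=2\tau$ and $D=2\tau\sigma_3U_3$. Since $\Pr(|D|\le c_*\eps)\gtrsim\eps$, the claim follows.

(ii) Split $I:=\{3i:\ell\le i<3\ell\}$ into two sets $I_0,I_1$ of size $\ell$. Put $\tau:=r_{9\ell}/2$ and $C_s:=\{\tau e_i/\sigma_i:i\in I_s\}$. Then (S1) holds with $t=0$, and $\varrho\ge\tau/\sigma_{3\ell}\gtrsim\ell^{-b}$. We have $h_s(X)=\tau\max_{i\in I_s}U_i$, so (S2) follows from exchangeability of the $U_i$. If $\pi\ge c>0$ on $[-1,1]$, then
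\[
\E\big(1-\max_{i\in I_s}U_i\big)\le\int_0^\infty e^{-c\ell x}\,dx=\frac1{c\ell}.
\]
Hence $\E|D|\lesssim\ell^{-a-b-1}$. A suitable $\ell\asymp\eps^{-1/(a+b+1)}$ gives $\Pr(|D|\le c_*\eps)\ge1/2$, and so $\Risk(\{P\})\gtrsim\ell^{-2b}$.\qed

\section{Proof of the upper bound}\label{app:upper}

We need the following estimate for potentials. For $p=2$ it is \cite[Theorem 1.1]{LM}, and that case suffices when $a+\kappa>2b$. The remaining range requires larger $p$, so we include a proof in Appendix \ref{app:potential}.

\begin{lemma}\label{lem:potential}
Let $2\le p<\infty$, and let $\rho$ be a probability density on $\R^d$ satisfying \textup{(A1)}. For convex Lipschitz functions $\varphi,\psi$ on $\R^d$,
\[
\min_{c\in\R}\|\varphi-\psi-c\|_{L^p(\rho)}\le C_p\sqrt M\;W_p\big((\nabla\varphi)_\#\rho,(\nabla\psi)_\#\rho\big),
\]
where $C_p$ depends only on $p$.
\end{lemma}

\subsection{Stability of maps on $\ell^2$}

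\begin{lemma}\label{lem:map}
Let $P\in\mP_\kappa(\sigma,M)$, $Q,Q'\in\mP(\Theta)$, $2\le p<\infty$ and $W:=W_p(\sigma_\#Q,\sigma_\#Q')$. There is $C=C(b,p,M)$ such that for every $k\ge1$,
\[
\|T_{P\to Q}-T_{P\to Q'}\|_{L^2(P)}^2\le Ck^{-2b}+C\sum_{j\in\{1,2,4,\dots\},\ j\le k}j^{-2b}\Big(\frac{Wj^\kappa}{r_j}\Big)^{p/(p+1)} .
\]
\end{lemma}

\begin{proof}
We may assume $W>0$. Suppose first that $Q$ and $Q'$ are concentrated on the first $d\ge k$ coordinates. By Brenier's theorem in $\R^d$ and (F2), the two maps are $\nabla\varphi$ and $\nabla\psi$, for convex functions $\varphi,\psi$ of these coordinates. We may take both to be suprema of affine functions with slopes in the closure of the convex set $\Theta\cap\R^d$. All their subgradients then lie in that closure.

The gradient of $u\mapsto\varphi(\sigma u)$ pushes $\rho_d$ to $\sigma_\#Q$, and likewise for $\psi$. After we add a constant to $\psi$, Lemma \ref{lem:potential} shows that $f:=\varphi-\psi$ satisfies $\|f\|_{L^p(P)}\le CW$.

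Fix a dyadic $j\le k$. Put $B:=\{i:j/2<i\le j\}$ and $R:=(2/j)^b$, so that $\|\nabla_B\varphi\|,\|\nabla_B\psi\|\le R$. We apply the truncation argument of \cite{Ruan,WW2} to this block. For $\lambda>0$, let $\chi$ be smooth and nondecreasing, with $|\chi|\le2\lambda$, $\chi'\le1$, and $\chi'=1$ on $[-\lambda,\lambda]$. First replace $\varphi$ and $\psi$ by mollifications, which preserves convexity and the bound $R$. Convexity gives $|\Delta_Bf|\le\Delta_B(\varphi+\psi)$. Hence
\[
\chi'(f)\|\nabla_Bf\|^2\le\dv_Bv,\qquad v:=\chi(f)\nabla_Bf+2\lambda\nabla_B(\varphi+\psi),\qquad\|v\|\le8\lambda R .
\]
Condition (A2), applied to the field $(v_i/\sigma_i)_{i\in B}$ in the variables $u$, gives
\[
\int\chi'(f)\|\nabla_Bf\|^2\,dP\le8\lambda RMj^\kappa/\sigma_j .
\]
By dominated convergence, this also holds without mollification. Using Markov's inequality on $\{|f|>\lambda\}$, we obtain
\[
\int\|\nabla_Bf\|^2\,dP\le\frac{8\lambda RMj^\kappa}{\sigma_j}+4R^2\Big(\frac{CW}{\lambda}\Big)^p\le C'j^{-2b}\Big(\frac{\lambda j^\kappa}{r_j}+\frac{W^p}{\lambda^p}\Big).
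\]
Choosing $\lambda$ to equate the last two terms gives the $j$-th summand. The indices not covered by these blocks exceed $k/2$, and contribute at most $4(2/k)^{2b}$.

For general targets, let $Q_d$ and $Q'_d$ be their projections on the first $d$ coordinates. Projection does not increase $W$. It thus suffices to show that $T_d:=T_{P\to Q_d}$ converges to $T:=T_{P\to Q}$ in $L^2(P)$. The couplings $(\mathrm{Id},T_d)_\#P$ are tight, because $\Theta$ has compact closure. Every weak limit is optimal for $(P,Q)$, because $W_2(Q_d,Q)\to0$ and the cost is lower semicontinuous. By (F1), the couplings converge to $(\mathrm{Id},T)_\#P$. Hence $\|T_d-S\|_{L^2(P)}\to\|T-S\|_{L^2(P)}$ for every bounded continuous $S:\ell^2\to\ell^2$. Such maps are dense in $L^2(P)$, which proves the convergence.
\end{proof}

\subsection{The target of the estimator}

\begin{lemma}\label{lem:target}
Let $P$ be regular, $Q\in\mP(\Theta)$, $\hat Q:=\hat T_\#P$, $2\le p<\infty$ and $\eps>0$. If $\log n\ge8(p+1)\mE(\eps)$, then $\E\,W_p^p(\sigma_\#\hat Q,\sigma_\#Q)\le C_p\eps^p$.
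\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure of the source sample, and let $Q_N:=\sum_jq_j\delta_{y_j}$. Define the closed cells
\[
V_j(w):=\{x:\langle x,y_j-y_l\rangle\ge w_j-w_l\text{ for all }l\}.
\]
Decreasing $\hat w_j$ by a small $t>0$ changes the objective in \eqref{eq:lp} by $t\,(P_n(V_j(\hat w))-q_j)$. Hence $P_n(V_j(\hat w))\ge q_j$. Closed hyperplanes are Gaussian null, so $\hat Q(\{y_j\})=P(V_j(\hat w))$. The total variation distance therefore satisfies
\[
\mathrm{TV}(\hat Q,Q_N)=\sum_j\big(q_j-P(V_j(\hat w))\big)_+\le\sum_j\sup_w|(P_n-P)(V_j(w))| .
\]
Condition on the target sample and fix $j$. The sets $V_j(w)$ are preimages of translated orthants under a fixed linear map into $\R^{N'}$, so they have VC dimension at most $N$. A class of VC dimension at most $N$ has expected uniform deviation at most $C\sqrt{N/n}$ \cite[Theorem 8.3.23]{Ver}. As $N^4\le n$, we get $\E\,\mathrm{TV}(\hat Q,Q_N)\le CN^{-1/2}$.

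Write $\mE=\mE(\eps)$ and $d:=\#\{i:r_i>e\eps\}\le\mE$. Projection on the first $d$ coordinates moves each point of $\sigma\Theta$ by at most $e\eps$. The image lies in the ellipsoid with semi-axes $r_1,\dots,r_d$, which contains the ball of radius $\eps$. By comparison of volumes, a $2\eps$-separated subset of this ellipsoid has at most $\prod_{i\le d}(2r_i/\eps)\le e^{2\mE}$ points. Thus $\sigma\Theta$ has a Borel partition into at most $e^{2\mE}$ sets of diameter at most $10\eps$.

By the Cauchy--Schwarz inequality, the expected total variation distance between $\sigma_\#Q_N$ and $\sigma_\#Q$ on this partition is at most $e^{\mE}N^{-1/2}$. The diameter of $\sigma\Theta$ is at most $2r_1\le2\eps e^{\mE}$. Matching as much mass as possible inside each set gives
\[
\E\,W_p^p(\sigma_\#\hat Q,\sigma_\#Q)\le(10\eps)^p+(2\eps e^{\mE})^p\,(C+e^{\mE})N^{-1/2}.
\]
Finally, $N^{-1/2}\le\sqrt2\,n^{-1/8}\le\sqrt2\,e^{-(p+1)\mE}$.
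\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
By (F2), $\hat T=T_{P\to\hat Q}$. Lemmas \ref{lem:map} and \ref{lem:target} and Jensen's inequality show that, whenever $\log n\ge8(p+1)\mE(\eps)$,
\begin{equation}\label{eq:master}
\E\|\hat T-T_{P\to Q}\|_{L^2(P)}^2\le Ck^{-2b}+C\sum_{j\in\{1,2,4,\dots\},\ j\le k}j^{-2b}\Big(\frac{\eps j^\kappa}{r_j}\Big)^{p/(p+1)} .
\end{equation}

(i) Since $a+b+\kappa>2b$, we can fix $p\ge2$ with $(a+b+\kappa)p/(p+1)>2b$. Take $\eps=r_kk^{-\kappa}$. Then $\eps j^\kappa/r_j\le M(j/k)^{a+b+\kappa}$. The sum in \eqref{eq:master} is therefore bounded by an increasing geometric sum, whose total is $O(k^{-2b})$.

(ii) Fix $p\ge2$. By \eqref{eq:poly} we may take $\eps\asymp(\log n)^{-(a+b)}$. Now $(a+b+\kappa)p/(p+1)<2b$, so the sum in \eqref{eq:master} is $O(\eps^{p/(p+1)})$ uniformly in $k$. Let $k\to\infty$. The claim follows when $p$ is large enough that $(a+b)/(p+1)\le\delta$.\qed

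\section{Proof of Lemma \ref{lem:potential}}\label{app:potential}

By scaling we may take $M=1$. Put $q:=p/(p-1)$. Step 1 below is the estimate of Letrouit and Manole \cite{LM}, and Steps 3 and 4 follow the scheme of \cite{LM,WW2}. Step 2 passes from $L^2$ to $L^q$. It uses the $L^1$ estimate of Brezis and Strauss \cite{BS} and the obstacle method that Ouyang, Spector and Stockdale \cite{OSS} applied to Riesz transforms.

In Steps 1--3, $\rho=e^{-V}$ is a probability density on a closed ball $\Omega$, with $V\in C^\infty(\Omega)$ and $\nabla^2V\succeq I$. Norms $\|\cdot\|_r$ refer to $\rho$, and $\dv_\rho v:=\dv v-\langle\nabla V,v\rangle$.

\medskip\noindent\textit{Step 1: an $L^2$ bound.}
Let $\phi\in C^\infty(\Omega)$ have a positive definite Hessian $H$. For $f\in L^2(\rho)$ with mean $\bar f$, let $w\in H^1(\Omega)$ solve the Neumann problem
\begin{equation}\label{eq:neumann}
\int\langle H^{-1}\nabla w,\nabla\zeta\rangle\,d\rho=\int(f-\bar f)\zeta\,d\rho\qquad\text{for all }\zeta\in H^1(\Omega).
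\end{equation}
Set $Sf:=H^{-1}\nabla w$. The operator $S$ is linear and bounded on $L^2$.

If $f$ is smooth, then $v:=Sf$ is smooth up to the boundary and tangent to $\partial\Omega$, and $\dv_\rho v=\bar f-f$. Differentiating $Hv=\nabla w$ shows that $H\,Dv$ is symmetric. So $Dv$ has real eigenvalues, and $\operatorname{tr}((Dv)^2)\ge0$. Direct differentiation gives
\[
\dv_\rho\big((Dv)v\big)=\operatorname{tr}((Dv)^2)+\langle v,\nabla\dv_\rho v\rangle+\langle\nabla^2V\,v,v\rangle .
\]
Let $\mathbf n$ be the outer unit normal. Differentiating $\langle v,\mathbf n\rangle=0$ along $v$ gives $\langle(Dv)v,\mathbf n\rangle\le0$ on $\partial\Omega$. Hence the left side has a nonpositive integral. The middle term on the right integrates to $-\|\dv_\rho v\|_2^2$. It follows that $\|Sf\|_2\le\|f\|_2$, first for smooth $f$ and then, by density, for all $f\in L^2(\rho)$.

\medskip\noindent\textit{Step 2: an $L^q$ bound.}
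Let $f\in L^2(\rho)$ have mean zero, and let $\lambda>0$. For $\delta\in(0,1]$ put $\beta_\delta(t):=\max\{-1,\min\{t/\delta,1\}\}$ and $j_\delta(t):=\int_0^t\beta_\delta\ge|t|-1$. Consider the convex functional
\[
w\mapsto\int\Big(\tfrac12\langle H^{-1}\nabla w,\nabla w\rangle+\lambda j_\delta(w)-fw\Big)\,d\rho .
\]
By the Poincar\'e inequality, it is coercive on $H^1(\Omega)$, uniformly in $\delta$. So it has minimizers $w_\delta$, which are bounded in $H^1(\Omega)$. With $g_\delta:=\lambda\beta_\delta(w_\delta)$, they satisfy
\[
\int\langle H^{-1}\nabla w_\delta,\nabla\zeta\rangle\,d\rho=\int(f-g_\delta)\zeta\,d\rho\qquad\text{for all }\zeta\in H^1(\Omega).
\]
For $\zeta=\beta_\eta(w_\delta)$ the left side is nonnegative. Letting $\eta\to0$ gives $\|g_\delta\|_1\le\|f\|_1$, and thus $\|g_\delta\|_2^2\le\lambda\|f\|_1$.

Along a subsequence $\delta\to0$, we have $w_\delta\to w$ weakly in $H^1$ and almost everywhere, and $g_\delta\to g$ weakly in $L^2$. Then $\|g\|_2^2\le\lambda\|f\|_1$ and $Sf=Sg+H^{-1}\nabla w$. On $\{w\ne0\}$ we have $|g_\delta|\to\lambda$ almost everywhere, so Fatou's lemma gives $\lambda\rho(w\ne0)\le\|f\|_1$. Since $\nabla w=0$ almost everywhere on $\{w=0\}$, Step 1 yields
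\[
\rho(\|Sf\|>\lambda)\le\rho(w\ne0)+\lambda^{-2}\|g\|_2^2\le2\|f\|_1/\lambda .
\]
Without the mean-zero condition, the same bound holds with $4$ in place of $2$. The Marcinkiewicz interpolation theorem now gives $\|Sf\|_q\le C_p\|f\|_q$, with $C_p$ independent of $d$, $\rho$ and $\phi$.

\medskip\noindent\textit{Step 3: a path of targets.}
Let $(\mu_t)_{t\in[0,1]}$ be probability measures with smooth positive densities on a closed ball $\Omega'$, such that $W_p(\mu_s,\mu_t)\le|s-t|W$. Let $\phi_t$ be a Brenier potential from $\rho$ to $\mu_t$. By the regularity theorem of Caffarelli and Urbas \cite{Caf,Urb} for smooth positive densities on smooth uniformly convex domains, $\phi_t\in C^\infty(\Omega)$, its Hessian is positive definite, and $T_t:=\nabla\phi_t$ is a diffeomorphism onto $\Omega'$.

Fix $t$. In this step, constants in $O(\cdot)$ may depend on everything except $s$. We first recall that $\|T_s-T_t\|_2=O(|s-t|)$; see \cite{MBNW}. Indeed, take $X,X'\sim\rho$ such that $(T_s(X),T_t(X'))$ is $W_2$-optimal. Convexity of $\phi_s$ and $\eta$-strong convexity of $\phi_t$, for some $\eta>0$, give
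\[
\tfrac\eta2\,\E\|X-X'\|^2\le\E\langle T_s(X)-T_t(X'),X-X'\rangle .
\]
So $(\E\|X-X'\|^2)^{1/2}\le2W_2(\mu_s,\mu_t)/\eta$, and the claim follows because $T_t$ is Lipschitz.

Let $f$ be smooth, and put $F(s):=\int(f-\bar f)\phi_s\,d\rho$. Solve \eqref{eq:neumann} with $\phi=\phi_t$, and set $h:=w\circ T_t^{-1}$. Then $\nabla h\circ T_t=Sf$. By \eqref{eq:neumann} and Taylor's formula on $\Omega'$,
\[
F(s)-F(t)=\int\langle\nabla h\circ T_t,\,T_s-T_t\rangle\,d\rho=\int h\,d(\mu_s-\mu_t)+O(|s-t|^2).
\]
Apply Taylor's formula again along a $W_p$-optimal coupling of $\mu_t$ and $\mu_s$. H\"older's inequality gives
\[
|F(s)-F(t)|\le\|Sf\|_q\,|s-t|W+O(|s-t|^2).
\]
By Step 2, the pointwise Lipschitz constant of $F$ is at most $C_p\|f\|_qW$ at every $t$. Hence $|F(1)-F(0)|\le C_p\|f\|_qW$. By duality, $\|\phi_1-\phi_0-c\|_p\le C_pW$, where $c$ is the mean of $\phi_1-\phi_0$.

\medskip\noindent\textit{Step 4: approximation.}
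Let $\rho,\varphi,\psi$ be as in the lemma. Let $(Z_0,Z_1)$ be a $W_p$-optimal coupling of the two targets, and let $W$ be their distance. Let $Z$ be independent of it, with a smooth density supported in the unit ball. Fix a ball $\Omega'$ that contains the unit neighborhoods of both supports.

For $\delta\in(0,1)$, let $\mu_t^\delta$ be the mixture of the law of $(1-t)Z_0+tZ_1+\delta Z$, with weight $1-\delta$, and the uniform law on $\Omega'$, with weight $\delta$. This path satisfies the assumptions of Step 3. Let $\rho^\delta$ be $\rho*N(0,\delta I)$ conditioned on the centered ball of radius $1/\delta$. It is smooth, and by Pr\'ekopa's theorem it satisfies (A1) with $M=1+\delta$. After scaling, Step 3 gives
\[
\|\phi_1^\delta-\phi_0^\delta-c_\delta\|_{L^p(\rho^\delta)}\le C_p\sqrt{1+\delta}\;W
\]
for the corresponding potentials, which we normalize to vanish at the origin.

These potentials are uniformly Lipschitz, and the means $c_\delta$ are bounded as $\delta\to0$. Along a subsequence, the potentials converge locally uniformly to convex functions, their gradients converge almost everywhere, $c_\delta$ converges, and $\rho^\delta\to\rho$ in $L^1$ and almost everywhere. The limiting gradients push $\rho$ to the two targets. By uniqueness in Brenier's theorem, the limits agree with $\varphi$ and $\psi$ up to constants on the convex support of $\rho$. Fatou's lemma completes the proof.\qed

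\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:never}]
Each of the first $k$ terms of $\Lambda_{1/2}(k)$ is at least $\frac12\log k$, so $\Lambda_{1/2}(k)\ge\frac12k\log k$. Theorem \ref{thm:lower} with a suitable $k\asymp\log n/\log\log n$ gives the first claim.

For the second claim, let $c$ be the constant of Theorem \ref{thm:lower}, which does not depend on $\sigma$. Choose integers $2\le n_1<n_2<\cdots$ such that $\delta_n\le c(k+1)^{-2b}$ for all $n\ge n_k$. Choose $\sigma$ with $\sigma_k\le\sigma_1n_k^{-81}$ for $k\ge2$. Then $\Lambda_{1/2}(k)\ge\log(\sigma_1/\sigma_k)\ge81\log n_k$. For $n_{k-1}\le n\le n_k$, Theorem \ref{thm:lower} gives $\Risk(\{P_{\sigma,\pi}\})\ge ck^{-2b}\ge\delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
It suffices to bound $\Risk(\{P_{\sigma,\pi}\})$ from below and $\Risk(\mP_\kappa(\sigma,M))$ from above. For the upper bound we may increase $M$.

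Let $\sigma_i\asymp i^{-a}$. By \eqref{eq:poly}, $\Lambda_\kappa(k)\asymp k^{(a+b+\kappa)/(a+b)}$. If $a>b-\kappa$, Theorem \ref{thm:upper}(i) gives the upper bound. The lower bound is Theorem \ref{thm:lower} for $\kappa=1/2$ and Theorem \ref{thm:lower2}(ii) for $\kappa=1$. If $a\le b-\kappa$, use Theorems \ref{thm:upper}(ii) and \ref{thm:lower2}(i). The latter applies because an even log-concave density is bounded away from zero near $0$.

The other two sequences satisfy the decay condition of Theorem \ref{thm:upper}(i) for every $a$, with a suitable $M$. For both, the terms of $\Lambda_{1/2}(k)$ with $i\ge2k$ vanish when $k$ is large. If $\sigma_i=e^{-i^q}$, the remaining terms are $O(k^q)$, and those with $i\le k/2$ are at least $(1-2^{-q})k^q$. So $\Lambda_{1/2}(k)\asymp k^{1+q}$. If $\sigma_i=e^{-(\log i)^2}$, the $i$-th term is at most $(2\log k+b)\log_+(k/i)+\frac12\log k$. Together with $\Lambda_{1/2}(k)\ge\frac12k\log k$, this gives $\Lambda_{1/2}(k)\asymp k\log k$. In both cases, Theorems \ref{thm:lower} and \ref{thm:upper}(i) give the stated rate.
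\end{proof}

\begin{thebibliography}{MBNW24}

\bibitem[AGS05]{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem[Bal26]{Bal} S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.

\bibitem[BS73]{BS} H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan}, 25, 1973.

\bibitem[Caf96]{Caf} L. A. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.}, 144, 1996.

\bibitem[CPP26]{CPP} E. Cazelles, E. Pauwels and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

\bibitem[Cha14]{Cha} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Cs\"o99]{Cso} M. Cs\"ornyei. Aronszajn null and Gaussian null sets coincide. \emph{Israel J. Math.}, 111, 1999.

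\bibitem[DM23]{DM} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172, 2023.

\bibitem[DNP22]{DNP} V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.

\bibitem[HR21]{HR} J.-C. H\"utter and P. Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.

\bibitem[JCG26]{JCG} X. Jin, K. Chan and R. P. Ghosh. Sieve estimation of optimal transport maps from paired data in Gaussian spaces. arXiv:2609.09089, 2026.

\bibitem[Lei20]{Lei} J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli}, 26, 2020.

\bibitem[LM26]{LM} C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.

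\bibitem[LE18]{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[MBNW24]{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.

\bibitem[NR22]{NR} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

\bibitem[Ope26]{OAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem[OSS26]{OSS} Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$. arXiv:2608.18068, 2026.

\bibitem[PI25]{PI} D. Ponnoprat and M. Imaizumi. Minimax rates of estimation for optimal transport map between infinite-dimensional spaces. arXiv:2505.13570, 2025. The rate $(\log n)^{-2b}$ is Theorem 10.1 of the revised version.

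\bibitem[PDN23]{PDN} A.-A. Pooladian, V. Divol and J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. arXiv:2301.11302, 2023.

\bibitem[Rua26]{Ruan} Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\bibitem[Urb97]{Urb} J. Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.}, 487, 1997.

\bibitem[Ver18]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[WW26a]{WW1} S. Wang and X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.

\bibitem[WW26b]{WW2} S. Wang and X. Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

\end{thebibliography}

\end{document}
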